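# Nearly Square-Root Acceleration for Nonsymmetric $H$-Matrices by Parallel Multisplitting along Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Starting from a question of Zhang, Li, Gu, and Liu (2014), we show that the square-root acceleration known for symmetric systems extends, up to logarithms, to all $H$-matrices. Let $A=I-B$ have unit diagonal and $m$ nonzero entries, and let $\rho(|B|)<1-\varepsilon$ with $0<\varepsilon\le1/16$. After a diagonal scaling, we write $A$ as a sum of cyclic tridiagonal pieces. The associated parallel iteration of Peaceman–Rachford type costs $O(m\log(1/\varepsilon))$ operations per step and contracts by the factor $\exp(-\sqrt\varepsilon/(17\log_2(1/\varepsilon)))$ in a weighted Euclidean norm. If $\|B\|_\infty\le1-\varepsilon$, the scaling can be computed as well. Relative error $\eta$ in the maximum norm is then reached deterministically in $O(m\varepsilon^{-1/2}\log^2(1/\varepsilon)\log(1/(\varepsilon\eta)))$ operations of exact arithmetic, with no further dependence on the dimension. The same bounds hold for linear complementarity problems with such real matrices.

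## 1. Introduction

Consider a large sparse system

$$Ax=b,\qquad A=I-B\in\mathbb C^{n\times n},\tag{1}$$

where $B$ has zero diagonal and $A$ has $m$ nonzero entries. The matrix $A$ is an $H$-matrix exactly when $\nu=\rho(|B|)<1$.

In the multisplitting methods of O'Leary and White [1], processors solve simple systems independently, and their results are combined by diagonal weights. Bru, Elsner, and Neumann [2] connected these methods with the chaotic relaxation of Chazan and Miranker [3]. Frommer and Mayer [4] and Song and Yuan [5] proved convergence of relaxed versions for $H$-matrices. Zhang, Li, Gu, and Liu [6] studied generalized USAOR (GUSAOR) sweeps with separate parameters for every unknown, and closed by asking how parameters should be chosen to obtain a real acceleration.

The estimates in [6] cannot show such an acceleration. Their computable bound is a product of terms $|1-\beta|+\beta\|B\|_\infty$, and for $\|B\|_\infty<1$ each term is smallest at $\beta=1$. For symmetric matrices much more is known. Chebyshev acceleration has the convergence factor

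$$\theta(\nu)=\frac{\nu}{1+\sqrt{1-\nu^2}}=1-\sqrt{2(1-\nu)}+O(1-\nu),\tag{2}$$

and by the theorems of Young and Kahan, SOR does at least as well for Stieltjes matrices [7]. The number of steps falls from order $(1-\nu)^{-1}$ to order $(1-\nu)^{-1/2}$.

For nonsymmetric matrices, results of this kind need extra structure, such as a consistent ordering or a spectrum in a special region [7–9]. Polynomial acceleration gains nothing in the worst case; see Goyal and Grand-Clément [10]. Alefeld [11] showed that SSOR cannot improve on symmetric Gauss–Seidel for red–black $M$-matrices. The HSS method of Bai, Golub, and Ng [12] does have a square-root rate, but each step requires two global linear solves.

In this paper we obtain nearly the square-root rate for every $H$-matrix, using only independent cyclic tridiagonal solves. Throughout,

$$0<\varepsilon\le1/16,\qquad L=\log_2(1/\varepsilon).$$

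The results are as follows.

1. For an irreducible $H$-matrix, splitting the Perron flow into directed cycles gives an iteration whose eigenvalues all have modulus exactly $\theta(\nu)$ (Theorem 11). A step costs $O(m)$ for random walks on Eulerian digraphs, but can cost much more in general.
2. For every matrix with $\nu<1-\varepsilon$, there are a diagonal scaling and a splitting with cost $O(mL)$ per step and contraction factor $\exp(-\sqrt\varepsilon/(17L))$ (Theorems 14 and 15). This is the main result.
3. If $\|B\|_\infty\le1-\varepsilon$, then (1) can be solved to relative error $\eta$ in the maximum norm in $O(m\varepsilon^{-1/2}L^2\log(1/(\varepsilon\eta)))$ operations, including all preprocessing (Theorem 19). The same bound holds for real complementarity problems and, in the $1$-norm, for adjoint systems such as PageRank on a directed graph.

The iteration itself is known. It is the Peaceman–Rachford method [13, 14] in the product-space form of Spingarn [15], and its contraction estimate is a matrix form of a result of Giselsson [16]. França and Bento [17] analyzed the related edgewise splitting of undirected graphs. Our contribution is to construct, for every $H$-matrix, cheap pieces to which this estimate applies. Cycle decompositions and binary expansions of weights were used for sparsification by Chu et al. [18]. In Section 4 we also borrow the continuation idea of Cohen et al. [19] and the local relaxation argument of Andersen, Chung, and Lang [20].

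For $M$-matrices there are also solvers based on sparsification. The randomized ones take $m\operatorname{polylog}(n/(\varepsilon\eta))$ operations on strictly diagonally dominant systems [21, 22], and a deterministic one for directed Laplacians has overhead $m^{o(1)}$ [23]. They are asymptotically faster than our method when $1/\varepsilon$ grows quickly enough with $n$, but their overhead grows with $n$ even for fixed $\varepsilon$. Among bounds of the form $m\,F(\varepsilon,\eta)$ for all strictly diagonally dominant matrices, the best earlier one known to us is Jacobi's, with $F=O(\varepsilon^{-1}\log(1/\eta))$.

*Remark 1.* Our method is not a choice of parameters in the algorithms of [6]. Each processor retains a local vector between steps, and a piece may couple unknowns that are not coupled in $A$. We allow random activation of processors, but claim nothing for adversarial delays. Operation counts refer to exact arithmetic with comparisons and square roots.

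Section 2 collects notation and lemmas. Section 3 gives the algorithms and the splitting theorems. Section 4 makes the construction computable for diagonally dominant matrices. Examples and conclusions follow in Sections 5 and 6.

## 2. Notation and Preliminaries

Absolute values and inequalities of vectors and matrices are entrywise. The vector of ones is $\mathbf 1$, and $^*$ denotes the conjugate transpose. If $C$ has positive definite Hermitian part, we put $\|x\|_C^2=\operatorname{Re}x^*Cx$. A *cyclic tridiagonal* matrix is tridiagonal apart from its two corner entries. If its Hermitian part is positive definite, Gaussian elimination without pivoting solves systems with it in linear time.

For real data we also treat the complementarity problem

$$x\ge0,\qquad Ax-b\ge0,\qquad x^T(Ax-b)=0.\tag{3}$$

Let $\Phi$ be the identity in the case of (1), and the entrywise positive part in the case of (3). Both problems then read $x=\Phi(Bx+b)$. For an $H$-matrix this map is a contraction in a weighted maximum norm, so there is a unique solution $\hat x$. Positive row scalings do not change either problem.

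**Definition 2.** A *decomposition* of $C\in\mathbb C^{n\times n}$ is a collection of *pieces* $(R_l,C_l,\Gamma_l)$, $l=1,\dots,s$, such that

1. $R_l$ is $n_l\times n$, and each of its rows is zero or a coordinate vector;
2. $C=\sum_lR_l^TC_lR_l$;
3. each $\Gamma_l$ is positive diagonal, and the diagonal matrix $\Gamma=\sum_lR_l^T\Gamma_lR_l$ is nonsingular.

Its *size* is $\sum_ln_l$. Its *weighting matrices* $E_l=\Gamma^{-1}R_l^T\Gamma_l$ are nonnegative and satisfy $\sum_lE_lR_l=I$. For $N\ge1$, a piece is *$N$-matched* if

$$\|\xi\|_{\Gamma_l}^2+\|C_l\xi\|_{\Gamma_l^{-1}}^2\le2N\operatorname{Re}\xi^*C_l\xi\qquad\text{for all }\xi\in\mathbb C^{n_l}.\tag{4}$$

A decomposition is $N$-matched if all its pieces are.

**Lemma 3** (cf. [16]). *Suppose that (4) holds, and put $\theta=\sqrt{(N-1)/(N+1)}\le e^{-1/N}$. Then*

1. *(4) also holds for $C_l^*$, and $(2N)^{-1}\|\xi\|_{\Gamma_l}^2\le\operatorname{Re}\xi^*C_l\xi\le2N\|\xi\|_{\Gamma_l}^2$;*
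2. *$S_l=2(\Gamma_l+C_l)^{-1}\Gamma_l-I$ satisfies $\|S_ly\|_{\Gamma_l}\le\theta\|y\|_{\Gamma_l}$, with equality if (4) is an identity.*

*Proof.* With $T=\Gamma_l^{-1/2}C_l\Gamma_l^{-1/2}$, condition (4) is equivalent to $\|T-NI\|_2\le\sqrt{N^2-1}$. This is invariant under taking adjoints and implies $\|T\|_2\le2N$. The lower bound in part 1 is immediate from (4).

For part 2, let $\xi=(\Gamma_l+C_l)^{-1}\Gamma_ly$. Then $y=\xi+\Gamma_l^{-1}C_l\xi$ and $S_ly=\xi-\Gamma_l^{-1}C_l\xi$. Their squared norms are $X+Y$ and $X-Y$, where $X$ is the left side of (4) and $Y=2\operatorname{Re}\xi^*C_l\xi$. The claim follows from $X\le NY$. □

Fix a vector $d$ with

$$d_i\ge1+\#\{j:b_{ij}\ne0\}+\#\{j:b_{ji}\ne0\},\qquad\sum_id_i\le3m.\tag{5}$$

The smallest choice has sum at most $2m$.

**Definition 4.** Let $\|B\|_\infty\le1-\varepsilon$. A vector $u>0$ is an *$\varepsilon$-weight* for $B$ if

$$|B|^Tu\le(1+\varepsilon/2)u-\varepsilon d,\qquad\sum_iu_i\le9m.\tag{6}$$

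It is *strict* if moreover $|B|^Tu\le u-\varepsilon d$. We write $U=\operatorname{diag}(u)$.

**Lemma 5.**

1. *If $\rho(|B|)<1-\varepsilon$, then $\|V^{-1}BV\|_\infty\le1-\varepsilon$ for some positive diagonal $V$.*
2. *If $\|B\|_\infty\le1-\varepsilon$, then a strict $\varepsilon$-weight exists. For every $\varepsilon$-weight, $C=UA$ satisfies*

$$\frac\varepsilon4\sum_i(u_i+d_i)|x_i|^2\le\operatorname{Re}x^*Cx\le2\sum_iu_i|x_i|^2.\tag{7}$$

*Proof.* For part 1, take $V=\operatorname{diag}(v)$ with $v=((1-\varepsilon)I-|B|)^{-1}\mathbf 1$. For part 2, the vector $u=\varepsilon(I-|B|^T)^{-1}d$ is a strict weight, because $\|(I-|B|^T)^{-1}\|_1\le1/\varepsilon$. For any $\varepsilon$-weight, the inequality $2|x_ix_j|\le|x_i|^2+|x_j|^2$ gives

$$|x^*UBx|\le\sum_i\big[(1-\varepsilon/4)u_i-\varepsilon d_i/2\big]|x_i|^2,$$

and (7) follows. □

A *trail* in a directed multigraph is a directed walk without repeated arcs. The *excess* of a vertex is its out-degree minus its in-degree. The next lemma is the usual consequence of Euler's theorem: balance the graph with one additional vertex, take Euler circuits, and delete that vertex.

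**Lemma 6.** *The arcs of a directed multigraph can be partitioned in linear time into closed and open trails so that exactly $\max(e,0)$ open trails start, and exactly $\max(-e,0)$ end, at each vertex of excess $e$.*

## 3. Relaxed Parallel Multisplitting Methods along Cycles

Let a decomposition of $C$ be given. The following algorithms solve $Cx=c$, or the corresponding complementarity problem when all data are real.

**Algorithm 7** (given initial vectors $z_l^{(0)}\in\mathbb C^{n_l}$). For $k=0,1,\dots$, form

$$x^{(k)}=\Phi\Big(\sum_lE_lz_l^{(k)}+\Gamma^{-1}c\Big),\tag{8}$$

and compute in parallel, for $l=1,\dots,s$,

$$(\Gamma_l+C_l)\xi_l=\Gamma_l\big(2R_lx^{(k)}-z_l^{(k)}\big),\qquad z_l^{(k+1)}=z_l^{(k)}+2\big(\xi_l-R_lx^{(k)}\big).\tag{9}$$

**Algorithm 8** (relaxed, with random activation). Let $\omega>0$, and let $P_0,P_1,\dots$ be independent random subsets of $\{1,\dots,s\}$ with $\Pr(l\in P_k)=\pi>0$ for all $l$ and $k$. Proceed as in Algorithm 7, but set $z_l^{(k+1)}=z_l^{(k)}+2\omega(\xi_l-R_lx^{(k)})$ for $l\in P_k$, and leave the other vectors unchanged.

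*Remark 9.* If the pieces are matched and cyclic tridiagonal, each local solve is one forward and one backward substitution. A step then costs a constant times the size of the decomposition.

Write $z=(z_1,\dots,z_s)$ and $\|z\|^2=\sum_l\|z_l\|_{\Gamma_l}^2$.

**Theorem 10.** *Let the decomposition be $N$-matched and let $\theta$ be as in Lemma 3. Let $\hat x$ be the solution, and put $\hat z_l=(I-\Gamma_l^{-1}C_l)R_l\hat x$. Then Algorithm 7 satisfies*

$$\|z^{(k+1)}-\hat z\|\le\theta\|z^{(k)}-\hat z\|,\tag{10}$$

*and, if $z^{(0)}=0$,*

$$\|x^{(k)}-\hat x\|_C\le2N\theta^k\|\hat x\|_C.\tag{11}$$

*For $0<\omega<2/(1+\theta)$, Algorithm 8 converges in mean square, with*

$$\mathbb E\|z^{(k)}-\hat z\|^2\le\big[1-\pi+\pi(|1-\omega|+\omega\theta)^2\big]^k\|z^{(0)}-\hat z\|^2.$$

*Proof.* Substituting $\hat z$ in (8) gives $\Phi(\hat x-\Gamma^{-1}(C\hat x-c))=\hat x$. Then (9) gives $\xi_l=R_l\hat x$, so $\hat z$ is a fixed point.

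Put $v=x^{(k)}-\hat x$, $w=z^{(k)}-\hat z$, and $Rv=(R_lv)_l$. For scalars $a,a'$ we have $|\Phi a-\Phi a'|^2\le\operatorname{Re}\overline{(\Phi a-\Phi a')}(a-a')$. Therefore

$$\|Rv\|^2=\|v\|_\Gamma^2\le\operatorname{Re}v^*\Gamma\sum_lE_lw_l=\operatorname{Re}\langle Rv,w\rangle.$$

It follows that

$$\|v\|_\Gamma\le\|w\|,\qquad\|2Rv-w\|\le\|w\|.\tag{12}$$

The second inequality is an equality when $\Phi$ is the identity. By (9), $z_l^{(k+1)}-\hat z_l=S_l(2R_lv-w_l)$, so Lemma 3 gives (10).

Next, (4) gives $\|\hat z\|^2\le2N\|\hat x\|_C^2$, and Lemma 3 gives $\|v\|_C^2\le2N\|v\|_\Gamma^2$. Together with (10) and (12), these prove (11).

Finally, a relaxed step of all processors contracts by $|1-\omega|+\omega\theta$. In Algorithm 8, each block takes its new value with probability $\pi$ and keeps its old value otherwise. Summing the expected squared norms of the blocks proves the last claim. □

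It remains to find a small decomposition with $N$ of order about $(1-\nu)^{-1/2}$. Directed cycles give this value of $N$.

**Theorem 11.** *Let $A=I-B$ be an irreducible $H$-matrix with $n\ge2$, scaled by a diagonal similarity so that $|B|\mathbf 1=\nu\mathbf 1$. Let $u>0$ satisfy $|B|^Tu=\nu u$. Write the circulation $f_{ij}=u_i|b_{ij}|/\nu$ as a sum of closed directed walks with weights $w_l>0$ and $n_l$ arcs each.*

*Then $\operatorname{diag}(u)A$ has a decomposition into cyclic bidiagonal pieces of orders $n_l$ with the following property. For the linear system, the iteration matrix of Algorithm 7 is $\theta(\nu)$ times an isometry of $\|\cdot\|$.*

*Proof.* Both the inflow and the outflow of $f$ at $i$ equal $u_i$, so such walks exist. Let $R_l$ list the unknowns along the $l$th walk. Let $\Pi_l$ be the cyclic shift whose entry for a step from $i$ to $j$ is $b_{ij}/|b_{ij}|$. Put

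$$C_l=w_l(I-\nu\Pi_l),\qquad\Gamma_l=w_l\sqrt{1-\nu^2}\,I.$$

The matrix $\sum_lR_l^TC_lR_l$ has diagonal entries $u_i$ and off-diagonal entries $-u_ib_{ij}$, as required. Since $\Pi_l$ is unitary,

$$\|C_l\xi\|_2^2+w_l^2(1-\nu^2)\|\xi\|_2^2=2w_l\operatorname{Re}\xi^*C_l\xi.$$

Thus (4) is an identity with $N=(1-\nu^2)^{-1/2}$, for which $\theta=\theta(\nu)$. The equality cases of Lemma 3 and (12) complete the proof. □

*Remark 12.* This decomposition can be far too large. Take a path of $J$ arcs with flow $J$, closed by $J$ parallel routes of two arcs with flow $1$. Every closed walk has weight at most $1$, so the size is at least $J^2$, although $m=O(J)$.

We shall therefore close open trails by artificial arcs, so that a long trail can be reused at the cost of one arc. For this purpose, an *arc* $a$ from $i$ to $j$ carries four data:

- a phase $\sigma$ with $|\sigma|=1$;
- a flow $f>0$;
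- a length $t>0$, for which we write $\tau=\tanh(t/2)$;
- a damping $\mu\ge0$.

For vectors $\xi,\xi'$, put $p=\xi_i$, $q=\sigma\xi_j$, $p'=\xi_i'$, $q'=\sigma\xi_j'$, and define

$$\begin{aligned}K_a(\xi',\xi)&=\tfrac f2\big(\overline{q'}p-\overline{p'}q\big),\\ Q_a(\xi',\xi)&=\tfrac f2\big[\tau\,\overline{(p'+q')}(p+q)+\tau^{-1}\overline{(p'-q')}(p-q)\big],\\ F_a&=K_a+\mu Q_a,\qquad M_a(\xi)=f\tau\big(|p|^2+|q|^2\big).\end{aligned}\tag{13}$$

We abbreviate $Q_a(\xi,\xi)$ to $Q_a(\xi)$, and similarly for $K_a$ and $F_a$. All these forms are linear in $f$. The number $K_a(\xi)$ is purely imaginary, and

$$M_a(\xi)\le Q_a(\xi)\le\tau^{-2}M_a(\xi).\tag{14}$$

Expanding (13), and solving $g''=g$ for the minimizer, we also find

$$Q_a(\xi)=\frac{f}{\sinh t}\Big[\cosh t\,\big(|p|^2+|q|^2\big)-2\operatorname{Re}\bar pq\Big]=f\min_{\substack{g(0)=p\\ g(t)=q}}\int_0^t\big(|g'|^2+|g|^2\big).\tag{15}$$

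Consider a trail $a_1,\dots,a_J$ through vertices $v_0,\dots,v_J$, all of whose arcs have the same flow $f$. If the trail is open, its *shortcut* $a_0$ is an arc from $v_0$ to $v_J$ with flow $f$. The length of $a_0$ is the sum of the lengths along the trail, and its phase is the product of the phases. Its damping is specified separately.

The *piece of the trail* has local unknowns $\xi_0,\dots,\xi_J$ and $R_lx=(x_{v_0},\dots,x_{v_J})$. The arc $a_j$ acts on $(\xi_{j-1},\xi_j)$, and the shortcut acts on $(\xi_0,\xi_J)$. We define $C_l$ and $\Gamma_l$ by

$$\xi'^*C_l\xi=\sum_{j=1}^JF_{a_j}(\xi',\xi)-F_{a_0}(\xi',\xi),\qquad\|\xi\|_{\Gamma_l}^2=2\sum_{j=0}^JM_{a_j}(\xi).\tag{16}$$

For a closed trail we identify $\xi_J$ with $\xi_0$ and omit $a_0$. In both cases $C_l$ is cyclic tridiagonal and $\Gamma_l$ is positive diagonal.

**Lemma 13.** *Let $0<\lambda\le1/16$ and $\sinh t_0=2\lambda$. Let a trail have constant flow, lengths at least $t_0$, and dampings in $[\mu+\Delta,\lambda]$, where $\mu\ge0$ and $\Delta>0$. If it is open, give its shortcut the damping $\mu$. Then its piece is $(4.1/\Delta)$-matched.*

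*Proof.* We treat an open trail. For a closed one, delete the terms involving $a_0$. Put $Q=\sum_{j=1}^JQ_{a_j}(\xi)$.

Multiplying $\xi_j$ by the product of the first $j$ phases reduces all phases to $1$. Joining the minimizers in (15) end to end then shows that $Q_{a_0}(\xi)\le Q$. Hence, using (14),

$$\operatorname{Re}\xi^*C_l\xi\ge\Delta Q,\qquad\|\xi\|_{\Gamma_l}^2\le4Q.\tag{17}$$

To estimate $C_l\xi$, write

$$K_a(\xi',\xi)=\tfrac f2\,\overline{(p'+q')}(p-q)+\tfrac f2\big(\overline{q'}q-\overline{p'}p\big).$$

Since the flow is constant, the second terms telescope along the trail, and what remains cancels against the shortcut in (16). The first term has modulus at most $\sqrt{M_a(\xi')Q_a(\xi)}$. By (14), we also have $|Q_a(\xi',\xi)|\le\tau^{-1}\sqrt{M_a(\xi')Q_a(\xi)}$. For every arc involved,

$$\frac\lambda\tau\le\frac{\lambda}{\tanh(t_0/2)}=\frac{1+\cosh t_0}2\le1+\lambda^2<1.01.$$

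The Cauchy–Schwarz inequality now gives

$$|\xi'^*C_l\xi|\le2.01\sum_{j=0}^J\sqrt{M_{a_j}(\xi')Q_{a_j}(\xi)}\le2.01\,\|\xi'\|_{\Gamma_l}\sqrt Q.$$

Thus $\|C_l\xi\|_{\Gamma_l^{-1}}^2\le4.2\,Q$. Together with (17), this proves (4) with $2N=8.2/\Delta$. □

**Theorem 14.** *Let $\|B\|_\infty\le1-\varepsilon$ and let $u$ be an $\varepsilon$-weight. Then $C=UA$ has an $N$-matched decomposition into cyclic tridiagonal pieces with*

$$N=\frac{17L}{\sqrt\varepsilon},\qquad\sum_ln_l\le(2L+37)\,m.\tag{18}$$

*Given $u$, it can be constructed deterministically in $O(mL)$ operations. It is real if $A$ is real.*

*Proof.* Put $\lambda=\sqrt\varepsilon/4$, $\sinh t_0=2\lambda$, and $h=\lceil L/2\rceil$. Then $\lambda\le1/16$, $2^{-h}\le\sqrt\varepsilon$, and $h+1\le L$.

*Step 1: a circulation.* For each $b_{ij}\ne0$, take an arc from $i$ to $j$ with phase $b_{ij}/|b_{ij}|$, flow $u_i|b_{ij}|$, and length $t_0$. Let $f_i^+$ and $f_i^-$ be the resulting outflow and inflow at $i$.

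Add a vertex $0$, with the convention $x_0=0$; it corresponds to zero rows of the $R_l$. If $f_i^+\ne f_i^-$, balance the vertex $i$ by one arc to or from $0$, with flow $|f_i^+-f_i^-|$, phase $1$, and length $\ln3$. Give all arcs the damping $\lambda$.

The resulting graph $G$ carries a circulation. It has at most $m$ arcs, and at most $d_i$ of them meet a vertex $i\ge1$. By (13), (15), and $\coth(\ln3)=5/4$,

$$x^*Cx=\sum_{a\in G}F_a(x)+\sum_{i=1}^ng_i|x_i|^2,\tag{19}$$

where

$$g_i=u_i-\tfrac12\cosh t_0\,(f_i^++f_i^-)-\tfrac54\lambda\,|f_i^+-f_i^-|.$$

This expression decreases in each of $f_i^+$ and $f_i^-$ at a rate of at least $\frac12-\frac5{64}=\frac{27}{64}$. At $f_i^+=(1-\varepsilon)u_i$ and $f_i^-=(1+\varepsilon/2)u_i$, its value is at least

$$u_i\Big[1-\Big(1+\frac\varepsilon8\Big)\Big(1-\frac\varepsilon4\Big)-\frac{15}{128}\varepsilon\Big]\ge0.$$

By $\|B\|_\infty\le1-\varepsilon$ and (6), it follows that

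$$g_i\ge\tfrac{27}{64}\varepsilon d_i>\tfrac25\varepsilon d_i.\tag{20}$$

*Step 2: binary levels.* Put $\Delta=\lambda/(h+1)$. We construct multigraphs $G_0,\dots,G_h$ such that all arcs of $G_k$ have flow $2^{-k}$. A copy of an arc keeps all its data except the flow.

- $G_0$ contains $\lfloor f_a\rfloor$ copies of each $a\in G$.
- Once $G_k$ is defined, partition it by Lemma 6. Give each open trail a shortcut with damping $\lambda-(k+1)\Delta$, and output the piece of every trail.
- $G_{k+1}$ contains two copies of each of these shortcuts. It also contains one copy of each $a\in G$ whose flow has binary digit $1$ in the place $2^{-k-1}$.

The dampings in $G_k$ lie in $[\lambda-k\Delta,\lambda]$, and all lengths are at least $t_0$. By Lemma 13, the output pieces are matched with constant $4.1/\Delta=16.4(h+1)/\sqrt\varepsilon\le N$.

A shortcut subtracted at a level $k<h$ is added back in two halves at level $k+1$. Hence $\sum_{a\in G}F_a$ equals the sum of the output pieces plus the forms of the following *leftover arcs*: the shortcuts of level $h$, and the arcs of $G$ with their remaining flows $f_a-2^{-h}\lfloor2^hf_a\rfloor$, where these are positive.

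*Step 3: counting shortcuts.* Replacing open trails by their shortcuts and deleting closed trails preserves all excesses. By induction on $k$, the excess of $G_k$ at a vertex $v$ is

$$\sum_{a\text{ leaving }v}\lfloor2^kf_a\rfloor-\sum_{a\text{ entering }v}\lfloor2^kf_a\rfloor=\sum_{a\text{ entering }v}\{2^kf_a\}-\sum_{a\text{ leaving }v}\{2^kf_a\}.\tag{21}$$

Here the sums run over $G$ and braces denote fractional parts. The equality holds because the flow on $G$ is a circulation.

By (21), a positive excess is at most the in-degree of $v$ in $G$, and a negative excess has modulus at most the out-degree. So every level has at most $m$ shortcuts, and at most $d_i$ of them meet a vertex $i\ge1$.

*Step 4: the remaining pieces.* There are at most $2m$ leftover arcs, each with flow at most $\sqrt\varepsilon$. For each of them, output the $2\times2$ piece on its endpoints with

$$\xi^*C_l\xi=F_a(\xi)+\tfrac\varepsilon5\|\xi\|_2^2,\qquad\Gamma_l=2\sqrt\varepsilon\,I.$$

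Then $\|C_l\|_2\le(\frac12+1.01)\sqrt\varepsilon+\varepsilon/5\le2\sqrt\varepsilon$. The left side of (4) is therefore at most $4\sqrt\varepsilon\|\xi\|_2^2$, and the piece is $(10/\sqrt\varepsilon)$-matched.

At most $2d_i$ leftover arcs meet a vertex $i\ge1$, so these pieces use at most $\frac25\varepsilon d_i$ of the coefficient $g_i$ in (19). By (20), a positive amount remains. Output it as a $1\times1$ piece with $\Gamma_l=C_l$, which is $1$-matched. The pieces now sum to $C$, and $\Gamma$ is nonsingular.

*Step 5: size and cost.* The total flow in $G$ is at most $3\sum_if_i^+\le27m$. The order of a piece is the number of arcs in its trail, plus one if the trail is open. Thus level $0$ contributes at most $28m$ to the size, each later level at most $4m$, and Step 4 at most $5m$. The total is at most $(33+4h)m\le(2L+37)m$.

Only the numbers $\tau$ need to be stored, and adding two lengths replaces $\tau,\tau'$ by $(\tau+\tau')/(1+\tau\tau')$. By Lemma 6, the construction costs $O(mL)$. For real $A$, all phases are $\pm1$ and all pieces are real. □

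Combining Lemma 5 with Theorems 10 and 14, we obtain the main result.

**Theorem 15.** *Let $A=I-B$ satisfy $\rho(|B|)<1-\varepsilon$. There are positive diagonal matrices $U,V$ and a decomposition of $C=UV^{-1}AV$ into cyclic tridiagonal pieces for which Algorithm 7 has the following properties, for every right-hand side.*

1. *A step costs $O(mL)$ operations.*
2. *Every step multiplies $\|z-\hat z\|$ by at most $\exp(-\sqrt\varepsilon/(17L))$.*
3. *If $z^{(0)}=0$ and $\hat x$ solves the scaled problem, then*

$$\|x^{(k)}-\hat x\|_C\le\frac{34L}{\sqrt\varepsilon}\exp\Big(-\frac{k\sqrt\varepsilon}{17L}\Big)\|\hat x\|_C.\tag{22}$$

*This holds for the linear system and, for real data, for the complementarity problem.*

*Remark 16.* For every $M$-matrix, the order of $N$ obtained here is optimal up to the logarithm. Let $B\ge0$, and let $C=UA$ have an $N$-matched decomposition for some positive diagonal $U$. Summing Lemma 3(1) over the pieces gives $U\le2N\Gamma$ and $\rho(C^{-1}\Gamma)\le2N$. Since $C^{-1}\Gamma\ge A^{-1}/(2N)\ge0$, we get $N\ge1/(2\sqrt{1-\rho(B)})$. This is a limit on matched decompositions only, not on all algorithms.

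## 4. Applied Convergence Results for Diagonally Dominant Matrices

The weight in Lemma 5 is defined by a system as hard as (1). Moreover, converting (22) directly to the maximum norm would add a term $\log m$ to the logarithm in the step count. A short phase of point relaxations, taken in any order, lets us remove both difficulties.

**Lemma 17** (cf. [20]). *Let $W$ have its nonzero pattern contained in that of $B$ or of $B^T$, and put $r=\Phi(Wx+g)-x$. Let positive vectors $w,t$ and a number $\zeta>0$ satisfy*

$$\Big(w_i-\sum_jw_j|W_{ji}|\Big)t_i\ge\zeta d_i\qquad(i=1,\dots,n).$$

*While some $|r_i|>t_i$, choose any such $i$ and replace $x_i$ by $x_i+r_i$. This process stops with $|r|\le t$ after $O(m+\zeta^{-1}w^T|r^{(0)}|)$ operations, where $r^{(0)}$ is the initial residual.*

*Proof.* We maintain $Wx+g$ and a list of the violating indices, so that relaxing $i$ costs $O(d_i)$. The relaxation makes $r_i$ zero and changes each other $r_j$ by at most $|W_{ji}||r_i|$. Hence $w^T|r|$ decreases by at least $\zeta d_i$. □

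We next record two consequences of (11). Let $u$ be an $\varepsilon$-weight, and use the decomposition of Theorem 14 with $z^{(0)}=0$. By (6), (7), and the Cauchy–Schwarz inequality,

$$u^T|x|\le6\sqrt{m/\varepsilon}\,\|x\|_C,\qquad d^T|x|\le\sqrt{12m/\varepsilon}\,\|x\|_C,\qquad\|x\|_C\le\sqrt{18m}\,\|x\|_\infty.$$

For problem (1) or (3), with $c=Ub$, it follows that

$$u^T|x^{(k)}-\hat x|\le51\,Nm\,\varepsilon^{-1/2}e^{-k/N}\|\hat x\|_\infty.\tag{23}$$

Now consider $A^*y=g$ with $|g|\le d$. Substituting $y=Ux$ gives $C^*x=g$, and the adjoint pieces are $N$-matched by Lemma 3. The solution satisfies $\|\hat x\|_C^2=\operatorname{Re}\hat x^*g\le d^T|\hat x|$, so $\|\hat x\|_C\le\sqrt{12m/\varepsilon}$. Therefore

$$\|y^{(k)}-\hat y\|_1\le42\,Nm\,\varepsilon^{-1}e^{-k/N}.\tag{24}$$

**Lemma 18.** *If $\|B\|_\infty\le1-\varepsilon$, a strict $\varepsilon$-weight can be computed in $O(m\varepsilon^{-1/2}L^3)$ operations.*

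*Proof.* For $\varepsilon\le\delta\le1/16$ put $B_\delta=\frac{1-\delta}{1-\varepsilon}|B|$, so that $\|B_\delta\|_\infty\le1-\delta$. For a decreasing sequence of values of $\delta$, we compute a vector $u$ with

$$\big|2\delta d-(I-B_\delta^T)u\big|\le\delta d.\tag{25}$$

Such a vector is a strict $\delta$-weight for $B_\delta$. Indeed, $\delta d\le(I-B_\delta^T)u\le3\delta d$, which gives $u>0$ and $\sum_iu_i\le3\sum_id_i\le9m$.

Apply Lemma 17 with $\Phi$ the identity, $W=B_\delta^T$, $g=2\delta d$, $w=\mathbf 1$, $t=\delta d$, and $\zeta=\delta^2$. It produces (25) in $O(m)$ operations from any vector whose residual has $1$-norm $O(\delta^2m)$. For $\delta=1/16$, the zero vector is such a start.

Suppose that $u$ satisfies (25), and let $\delta'=\max(3\delta/4,\varepsilon)$. Since $(\delta-\delta')/(1-\delta)\le\frac{16}{45}\delta'$,

$$B_{\delta'}^Tu\le\frac{1-\delta'}{1-\delta}(u-\delta d)\le(1+\delta'/2)u-\delta'd.$$

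So $u$ is a $\delta'$-weight for $B_{\delta'}$, and Theorem 14 applies. By (24), we can solve $(I-B_{\delta'}^T)y=2\delta'd$ with $1$-norm error at most $\delta'^2m$ in $O(m\delta'^{-1/2}\log^3(1/\delta'))$ operations. The residual then has $1$-norm at most $2\delta'^2m$, and Lemma 17 gives (25) for $\delta'$.

We stop at $\delta=\varepsilon$, where $B_\delta=|B|$. The sum of $\delta^{-1/2}$ over all stages is $O(\varepsilon^{-1/2})$, which proves the bound. □

**Theorem 19.** *Let $\|B\|_\infty\le1-\varepsilon$ and $0<\eta<1$. Given $A$, $b$, $\varepsilon$, and $\eta$, each of the following can be computed deterministically in*

$$O\Big(\frac m{\sqrt\varepsilon}\,\log^2\frac1\varepsilon\,\log\frac1{\varepsilon\eta}\Big)\tag{26}$$

*operations, with an absolute implied constant:*

1. *a vector $x$ with $\|x-\hat x\|_\infty\le\eta\|\hat x\|_\infty$, where $\hat x$ solves (1) or, for real data, (3);*
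2. *a vector $y$ with $\|y-\hat y\|_1\le\eta\|\hat y\|_1$, where $A^*\hat y=b$.*

*Proof.* For part 1, compute a strict weight $u$ by Lemma 18. The residual $r=\Phi(Bx+b)-x$ of any vector $x$ satisfies

$$\varepsilon\|x-\hat x\|_\infty\le\|r\|_\infty,\qquad|r|\le(I+|B|)\,|x-\hat x|.\tag{27}$$

Put $\beta=\|\Phi(b)\|_\infty$. Taking $x=0$ in (27) gives $\beta/2\le\|\hat x\|_\infty\le\beta/\varepsilon$, so we may assume $\beta>0$.

Since $u$ is strict, (27) also gives $u^T|r|\le2u^T|x-\hat x|$. By (23), after $O(N\log(1/(\varepsilon\eta)))$ steps of Algorithm 7 we have $u^T|r|\le\varepsilon^2\eta\beta m$. The cost of these steps is bounded by (26).

Now apply Lemma 17 with $W=B$, $g=b$, $w=u$, $t_i=\varepsilon\eta\beta/2$, and $\zeta=\varepsilon^2\eta\beta/2$. It stops after $O(m)$ operations. By (27), the final error is at most $\eta\beta/2\le\eta\|\hat x\|_\infty$.

For part 2, scale $b\ne0$ so that $\|b\|_1=m$. Add $|b|$ to the smallest vector $d$ allowed by (5); the result still satisfies (5). Compute a weight for this $d$, and apply (24) with $g=b$. Since $\|\hat y\|_1\ge m/2$, the same order of steps suffices. □

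Weak dominance is enough if a bound on the inverse is known. In particular, the next result covers irreducibly diagonally dominant matrices.

**Corollary 20.** *Let $A=I-B$ be nonsingular with $\|B\|_\infty\le1$, and let $\kappa\ge\max(3,\|A^{-1}\|_\infty)$ be given. Then (1) can be solved deterministically to relative error $\eta\in(0,1)$ in the maximum norm in $O(m\sqrt\kappa\,\log^3\kappa\,\log(2/\eta))$ operations.*

*Proof.* Put $\delta=1/(5\kappa)$ and $A_\delta=A+\delta I$. Then $\|\delta A_\delta^{-1}\|_\infty\le1/4$, and Theorem 19 applies to $A_\delta/(1+\delta)$ with $\varepsilon=1/(5\kappa+1)$.

Given $x$ with error $e=\hat x-x$, let $w=A_\delta^{-1}(b-Ax)=e-\delta A_\delta^{-1}e$. Compute $w$ with relative error $1/5$ and add it to $x$. The new error has norm at most $(\frac14+\frac15\cdot\frac54)\|e\|_\infty=\frac12\|e\|_\infty$. Start from $x=0$ and repeat $\lceil\log_2(1/\eta)\rceil$ times. □

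## 5. Examples

*Example 1.* Consider the cyclic system $x_j-\nu x_{j-1}=b_j$, with indices modulo $n$ and $0<\nu<1$, as in Example 2 of [6]. Let $n$ be even, number the odd indices first, and take for $b$ the first coordinate vector. Then $\hat x_j=\nu^{j-1}\|\hat x\|_\infty$.

A product with $A$ or $A^T$ extends the support of a vector by at most one position along the cycle. So does a triangular solve whose pattern is contained in that of the renumbered matrix. Linear combinations and diagonal scalings do not extend it. After $k$ products and solves starting from $b$, and for $n\ge2k+2$, we therefore have

$$\|x-\hat x\|_\infty\ge\nu^{k+1}\|\hat x\|_\infty.$$

Thus Krylov methods, and GUSAOR with triangular sweeps in this ordering, need order $(1-\nu)^{-1}$ such operations to halve the error when $n$ is large, whatever their parameters. Here one can simply renumber along the cycle. Theorem 14 supplies a replacement for that renumbering when the graph and its weights are arbitrary.

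*Example 2.* Take a strongly connected digraph without loops in which vertex $i$ has in-degree and out-degree $u_i$. Let $P$ be its random walk matrix, and let $A=I-\nu P$ with $0<\nu<1$. In Theorem 11 all flows equal $1$, so we may use a single Euler circuit $v_1,\dots,v_J$. With $\gamma=\sqrt{1-\nu^2}$ and indices modulo $J$, Algorithm 7 becomes

$$\begin{aligned}x_i&=\frac1{u_i}\sum_{j:\,v_j=i}z_j+\frac{b_i}\gamma,\\ (1+\gamma)\xi_j-\nu\xi_{j+1}&=\gamma\,(2x_{v_j}-z_j),\\ z_j&\leftarrow z_j+2(\xi_j-x_{v_j}).\end{aligned}\tag{28}$$

A step costs $O(m)$ and multiplies $\|z-\hat z\|_2$ by exactly $\theta(\nu)$, on every such graph. Table 1 compares this with the Jacobi factor $\nu$. Its entries are evaluated from (2) and are not experimental.

Table 1: Least $k$ for which the $k$th power of the factor is at most $10^{-6}$.

| $\nu$ | $\theta(\nu)$ | Jacobi | Iteration (28) |
|---|---|---|---|
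| 0.85 | 0.5567 | 86 | 24 |
| 0.99 | 0.8676 | 1375 | 98 |
| 0.9999 | 0.9860 | 138149 | 977 |

## 6. Conclusions

The $H$-matrix property, which is normally used only to prove convergence, already implies square-root acceleration up to logarithms, provided that the matrix is scaled and split along cycles and that processors keep local vectors. No symmetry, consistent ordering, or condition on the eigenvalues of $B$ is needed. For strictly diagonally dominant matrices the whole method is deterministic, and its cost per nonzero entry does not depend on the dimension.

The constants in Theorem 14 are large and have not been optimized, so the general bound improves on Jacobi's only for very small $\varepsilon$. Rounding errors have not been analyzed. It remains open whether the logarithms can be removed, so that the factor $\theta(\nu)$ is attained at cost $O(m)$ per step for every $H$-matrix, with an error bound independent of the dimension.
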